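# The Approximation Threshold of Density-Aware Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a training set can be selected when its quality is measured by the estimated weighted fill distance of Climaco and Garcke. For neighborhood size $k$, they prove that Density-Aware Farthest Point Sampling (DA-FPS) is a $2k$-approximation, and they ask for a better factor. We show that the worst-case factor of DA-FPS is exactly $k$, whatever the length of its unweighted initial phase. A different algorithm achieves $2k/3$, and in general metrics every smaller factor is NP-hard. We then determine what additional labels can buy. With $\beta$ times the budget of the optimum, where $1\le\beta<k-1$, the best polynomial-time factor in general metrics is exactly $2k/(\lfloor\beta\rfloor+2)$. In Euclidean space it is $(\sqrt2+O(1/\beta))\,k/(\lfloor\beta\rfloor+2)$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. These lower bounds start from the hardness of hypergraph vertex cover. The Euclidean one uses a construction that gives any uniform hypergraph a distance gap of $\sqrt2$, while preserving its edge size and, approximately, its relative cover number.

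## 1 Introduction

In many regression tasks, unlabeled points are plentiful and each label requires a simulation or an experiment. Passive, model-agnostic sampling chooses the points to label from their features alone. Such a method usually has two parts: a geometric objective that is related to the prediction error, and an efficient algorithm that approximately minimizes it.

For the fill distance, the second part is well understood. Farthest Point Sampling (FPS) is a 2-approximation, and no smaller factor is possible in general metrics unless $\mathsf P=\mathsf{NP}$. Climaco and Garcke (2025) propose an objective that also accounts for density. The distance from a point to the selected set is multiplied by the number of data points within that distance, capped at $k$. They prove that their greedy algorithm, DA-FPS, approximates this objective within a factor $2k$ (their Theorem 7.1). Since their main experiments use $k=100$, this guarantee is far weaker than that of FPS. They propose improving it as future work. They also leave open the analysis of the version used in practice, which begins with $u>0$ steps of FPS.

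We determine how far the guarantee can be improved. We also allow an algorithm to select $jb$ points while competing with the best set of $b$ points. Table 1 summarizes the results.

| | Exact factor of DA-FPS, any $u$ | Factor of our algorithm | Every smaller factor is hard |
|---|---|---|---|
| General metrics | $k$ | $\dfrac{2k}{j+2}$ | $\dfrac{2k}{j+2}$ |
| Euclidean space | $\sqrt{2+2/j}\;\dfrac k2$ | $\sqrt{2+2/j}\;\dfrac{k}{j+2}$ | $\sqrt2\;\dfrac{k}{j+2}$ |

*Table 1: Approximation factors with $jb$ selected points, for integers $j\ge1$ and $k\ge j+2$. The last column holds even with $\beta b$ points, for every fixed $\beta<j+1$.*

Thus the linear dependence on $k$ belongs to the objective and cannot be removed by changing the algorithm. Additional labels do help, but in the worst case DA-FPS makes little use of them. For Euclidean data with $k=100$ and a tenfold budget, its factor is about $74$, while the best polynomial-time factor lies between $11.7$ and $12.4$.

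Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 analyzes DA-FPS. Section 5 presents our algorithm, and Section 6 the lower bounds. Section 7 concludes. All proofs are in the appendices.

## 2 Related work

The factor 2 for the unweighted center problem is due to Gonzalez (1985) and Hochbaum and Shmoys (1985), and the matching hardness to Hsu and Nemhauser (1979). For weights fixed in advance, Dyer and Frieze (1985) obtain the factor 3 greedily, and Plesník (1987) obtains the factor 2. Jung et al. (2019) derive fixed weights from nearest-neighbor radii. In our problem the weights depend on the selected set. Climaco and Garcke (2025) extend the Dyer–Frieze argument to this setting in their last appendix. Their bound involves ratios of weights, and they suggest bounding these ratios. Theorem 4.1 shows that this route cannot give a factor below $k$.

Our algorithm uses the threshold method of Hochbaum and Shmoys, the maximal-packing argument for hitting sets, and the simplex bound of Rankin (1955). Its radii resemble those of Mettu and Plaxton (2003) for facility location.

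Covering problems have been embedded into Euclidean clustering by Awasthi et al. (2015), whose embedding of graphs we use, and by Cohen-Addad et al. (2022). Guruswami and Lee (2017) and Guruswami and Sandeep (2020) use random constructions to transfer the hardness of hypergraph vertex cover to restricted instances. Our transfer is in the same spirit. It uses the rank-one geometry of binary matrices, familiar from work on 2-to-2 games (Barak et al., 2019). Its analysis follows the container method for sparse random subsets (Balogh et al., 2015; Saxton and Thomason, 2015). We know of no earlier improvement of the factor $2k$, and of no earlier lower bound for this objective that grows with $k$.

## 3 Problem definition

In this section we fix the objective and the notion of approximation. Let $D$ be a set of $n$ distinct points with a metric $d$, and let $B(x,r)=\{y\in D:d(x,y)\le r\}$. Fix an integer $k\ge2$. For nonempty $L\subseteq D$, define

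$$
\omega_L(x)=\min\{k,\,|B(x,d(x,L))|\},\qquad W(L)=\max_{x\in D}\omega_L(x)\,d(x,L).
$$

We call $\omega_L(x)$ the *weight* of $x$ and $\omega_L(x)d(x,L)$ its *cost*. The quantity $W(L)$ is the *estimated weighted fill distance*. No cost increases when $L$ grows. We write $\mathrm{OPT}_b=\min_{1\le|L|\le b}W(L)$.

An *$(\alpha,\beta)$-approximation* receives $D$ and $b$, and returns $L\subseteq D$ with

$$
|L|\le\beta b\qquad\text{and}\qquad W(L)\le\alpha\,\mathrm{OPT}_b .
$$

For Euclidean instances the dimension is part of the input, unless we state otherwise.

Climaco and Garcke cap the radius of the ball at the $k$-th neighbor distance, rather than capping the count. They also enlarge $d(x,L)$ by an arbitrarily small amount. Call $D$ *tie-free* if every point is the center of a ball containing exactly $k$ points. On tie-free sets the two definitions agree once the enlargement is small enough. All our lower-bound instances are tie-free, and our upper bounds for $W$ need no such condition.

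Given an integer $j\ge1$, we write throughout

$$
c=\begin{cases}2&\text{in general metrics},\\ \sqrt{2+2/j}&\text{in Euclidean space}.\end{cases}
$$

## 4 Analysis of DA-FPS

In this section we determine the worst-case factor of DA-FPS. The algorithm starts from one point of $D$. While $|L|<u$, it adds a point that maximizes $d(x,L)$. After that, it adds a point of maximum cost. We allow every $u\ge0$, so FPS is included.

**Theorem 4.1.** *Let $k\ge2$, $j\ge1$ and $jb<n$. For every $u$, every starting point and every way of breaking ties, the set $L$ of the first $jb$ points selected by DA-FPS satisfies*

$$
W(L)\le\frac{ck}{2}\,\mathrm{OPT}_b .
$$

*For every $b\ge j+1$ there is a tie-free instance on which equality holds for all these choices. In the Euclidean case it lies in $\mathbb R^{j+1}$.*

The proof is in Appendix A. For $j=1$ the factor is exactly $k$, already in the plane. Neither a random start nor the parameter $u$ improves it. In particular, FPS and DA-FPS have the same worst-case guarantee for the density-aware objective.

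In the extremal example, several isolated points share one nearest neighbor. Selecting that neighbor gives all of them weight 2. DA-FPS selects the isolated points themselves, and those it misses keep weight $k$.

## 5 Neighborhood-First Sampling

In this section we present an algorithm that avoids this behavior. When a point has few acceptable representatives, the algorithm selects all of them except the point itself. Put

$$
f_x(r)=r\min\{k,|B(x,r)|\}.
$$

This function is increasing in $r$, and the cost of $x$ is $f_x(d(x,L))$.

> **Algorithm 1: Neighborhood-First Sampling**
>
> **Input:** $D$ and integers $b,j\ge1$, $k\ge j+2$.
>
> For each $T\in\{f_x(d(x,y)):x,y\in D\}$, in increasing order:
>
> 1. Set $\rho=T/(j+2)$ and $L=\emptyset$, with the convention $d(x,\emptyset)=\infty$.
> 2. For each $x$, set $B_x=\{y\in D:f_x(d(x,y))\le T\}$ and $r_x=\max_{y\in B_x}d(x,y)$.
> 3. Visit the points $x$ in order of non-increasing $r_x$.
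>    - (a) If $r_x>\rho$ and $B_x\cap L=\emptyset$, add $B_x\setminus\{x\}$ to $L$.
>    - (b) If $r_x\le\rho$ and $d(x,L)>c\rho$, add $x$ to $L$.
> 4. If $|L|\le jb$, return $L$.

**Theorem 5.1.** *For $j\ge1$ and $k\ge j+2$, Algorithm 1 is a polynomial-time $\big(\frac{ck}{j+2},\,j\big)$-approximation.*

The proof is in Appendix B. For $j=1$ the algorithm respects the original budget and has factor $2k/3$. Visiting the largest radii first is what allows us to omit $x$ in rule (a). The next section shows that this saving of one point is the last one available in general metrics.

## 6 Lower bounds for polynomial-time sampling

In this section we show that Algorithm 1 is optimal in general metrics and asymptotically optimal in Euclidean space. We first recall the hardness result we use. We then state the main theorem and the construction behind its Euclidean part.

A vertex cover of a hypergraph $H$ is a set of vertices that meets every edge. Its minimum size is denoted by $\tau(H)$.

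**Fact 6.1.** *For every $q\ge2$ and all sufficiently small $\varepsilon>0$, it is NP-hard to distinguish, for $q$-uniform hypergraphs $H$ on $\nu$ vertices, between $\tau(H)\le(1/q+\varepsilon)\nu$ and $\tau(H)\ge(1-\varepsilon)\nu$.*

Khot and Regev (2008) derived this from the Unique Games Conjecture, which is proved in a recent preprint (OpenAI, 2026). For $q\ge4$ there is a separate unconditional proof (Karthik C. S. and Minzer, 2026, Theorem 4.1 and Remark 1.8).

**Theorem 6.2.** *Fix integers $j\ge1$ and $k\ge j+2$, and a real number $1\le\beta<j+1$.*

1. *Unless $\mathsf P=\mathsf{NP}$, there is no polynomial-time $(\alpha,\beta)$-approximation in general metrics with $\alpha<2k/(j+2)$.*
2. *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, there is no polynomial-time $(\alpha,\beta)$-approximation in Euclidean space with $\alpha<\sqrt2\,k/(j+2)$. For $j=1$, the assumption $\mathsf P\ne\mathsf{NP}$ suffices.*

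The proof is in Appendix D and uses Fact 6.1 with $q=j+1$. Taking $j=\lfloor\beta\rfloor$ in Theorems 5.1 and 6.2 gives the thresholds in the abstract.

Two main consequences do not depend on the 2026 preprints. The case $j=\beta=1$, which is the problem of Climaco and Garcke, needs only the NP-hardness of exact vertex cover. Moreover, Dinur et al. (2005) prove Fact 6.1 for $q\ge3$ with $1/(q-1)$ in place of $1/q$. With that input, our proof gives Theorem 6.2 for $\beta<j$. This already determines the Euclidean constant $\sqrt2$ as $\beta\to\infty$.

The reduction represents each edge by a point whose nearest neighbors are exactly the $q$ vertices of that edge. If one of them is selected, the point has weight at most $q+1$. Any increase in the edge size would therefore weaken the bound. At the same time, the other vertices and edges must be about $\sqrt2$ times farther away. The following definition expresses both requirements.

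**Definition 6.3.** A *realization* of a hypergraph assigns a vector $a_v$ to each vertex and a vector $x_e$ to each edge, such that

$$
\|a_v\|^2=1,\qquad \|x_e\|^2=2,\qquad \langle a_v,a_{v'}\rangle\le\tfrac12\quad(v\ne v'),\qquad \langle x_e,x_{e'}\rangle\le1\quad(e\ne e'),
$$

$$
\langle a_v,x_e\rangle=1\quad(v\in e),\qquad \langle a_v,x_e\rangle\le\tfrac12\quad(v\notin e).
$$

A graph is realized by orthonormal vectors $a_v$ and the sums $x_{\{v,v'\}}=a_v+a_{v'}$. For larger edges such sums are too long. We instead replace the hypergraph by another one.

**Theorem 6.4.** *Fix $q\ge2$ and $0<\varepsilon<1$. There is a randomized polynomial-time algorithm with the following property. Given a $q$-uniform hypergraph $H$ with $\nu$ vertices and at least one edge, it outputs a number $\mu\ge\nu$, a $q$-uniform hypergraph $H'$, and a realization of $H'$ with rational coordinates. With probability $1-o(1)$ as $\nu\to\infty$,*

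$$
\left|\frac{\tau(H')}{\mu}-\frac{\tau(H)}{\nu}\right|\le\varepsilon .
$$

The proof is in Appendix C. The construction is high-dimensional. When no extra labels are allowed, three dimensions already force a factor linear in $k$.

**Theorem 6.5.** *Fix $k\ge6$. Unless $\mathsf P=\mathsf{NP}$, there is no polynomial-time $(\alpha,1)$-approximation in $\mathbb R^3$ with $\alpha<k/5$.*

The proof is in Appendix E.

## 7 Conclusion

The factor $2k$ can be divided by two for DA-FPS and by three with a different algorithm. In general metrics both improvements are best possible. Reaching a factor independent of $k$ in polynomial time requires $\Omega(k)$ times as many labels, also for Euclidean data.

Our Euclidean bounds differ by a factor $\sqrt{1+1/j}$. At the original budget they leave the interval from $\sqrt2k/3$ to $2k/3$, which we have not closed. All results concern the worst case of the estimated objective, so they do not conflict with the good prediction errors reported for DA-FPS. They show that a much stronger guarantee for this objective must use assumptions on the data.

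## A Proof of Theorem 4.1

We use the following standard bound here and in Appendix B.

**Lemma A.1.** *Among any $j+1$ points within distance $\rho$ of a point $o$, two are at distance at most $c\rho$.*

*Proof.* In general metrics this is the triangle inequality. In Euclidean space, take $o=0$ and call the points $y_0,\dots,y_j$. Then

$$
\sum_{i<i'}\|y_i-y_{i'}\|^2=(j+1)\sum_i\|y_i\|^2-\Big\|\sum_iy_i\Big\|^2\le(j+1)^2\rho^2 .
$$

Dividing by the number $j(j+1)/2$ of pairs gives the claim. ∎

**Step 1: the upper bound.** Let $x_1,\dots,x_{jb}$ be the selected points, and let $L_i=\{x_1,\dots,x_i\}$. Let $x_{jb+1}$ have maximum cost with respect to $L=L_{jb}$. All weights are at most $k$. Under either selection rule we therefore have

$$
k\,d(x_i,L_{i-1})\ge W(L_{i-1})\ge W(L),\qquad 2\le i\le jb+1 .
$$

So these $jb+1$ points have pairwise distances at least $W(L)/k$.

Let $O$ be an optimal set. For $x\notin O$, the ball $B(x,d(x,O))$ contains both $x$ and a point of $O$, so $\omega_O(x)\ge2$. Hence every point is within $\mathrm{OPT}_b/2$ of $O$. Some $j+1$ of the points $x_i$ share a nearest point in $O$. Lemma A.1 gives $W(L)/k\le c\,\mathrm{OPT}_b/2$.

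**Step 2: the example.** Let $0=t_1<\dots<t_k=t$, where $t$ is sufficiently small in terms of $b$, $j$ and $k$. Let $h_i=10\cdot3^i$. Let $v_0,\dots,v_j\in\mathbb R^j$ be unit vectors forming a regular simplex. They sum to zero and have pairwise distance $\sqrt{2+2/j}$. For $i=1,\dots,b$, *block* $i$ consists of

- the $j+1$ *leaves* $(v_0,h_i),\dots,(v_j,h_i)$;
- the $k$ *core points* $(0,h_i+t_1),\dots,(0,h_i+t_k)$, the first of which we call $o_i$.

For general metrics we use a tree instead. The core points stay on their line, and each leaf of block $i$ is attached to $o_i$ by an edge of length 1.

In both cases the leaves of a block are at distance $c$ from each other. They are within $1+t<c$ of the core points of the block, and their unique nearest neighbor is $o_i$. The instance is tie-free, because a leaf sees the core points at distinct distances, and the $k$ points nearest to a core point form its core.

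For the set $\{o_1,\dots,o_b\}$, leaves have cost 2 and core points have cost at most $kt$. Hence $\mathrm{OPT}_b\le2$.

**Step 3: the first $b$ selections.** Call a block *empty* if it has no selected point. Points of empty blocks have weight $k$ and distance more than 50 from the selected set. All other points have distance at most 2. Both rules therefore select from an empty block while one exists, and they select a point of that block farthest from the selected set.

For fixed $i$, the numbers $|h_i-h_{i'}|$ are distinct multiples of 60. During this stage each block has at most one selected point. So all points of an empty block $i$ have the same nearest selected point $z$.

The core points of block $i$ are within $d(z,o_i)+t$ of $z$. In the Euclidean example, the mean squared distance from $z$ to the leaves of block $i$ is $d(z,o_i)^2+1$. In the tree, each leaf is at distance $d(z,o_i)+1$. For small $t$, every farthest point is therefore a leaf. After $b$ selections, each block other than the starting block has exactly one selected point, and this point is a leaf.

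**Step 4: the remaining selections.** From now on every core point is within $1+t<c$ of the selected set. An unselected leaf in a block with no selected core point has distance $c$ and weight $k$. While such a leaf exists, neither rule selects a core point.

The blocks other than the starting block contain $(b-1)(j+1)\ge jb$ leaves, and at most $jb-1$ of them are selected. So such a leaf remains at the end, and

$$
W(L)\ge ck\ge\frac{ck}2\,\mathrm{OPT}_b .
$$

By Step 1, equality holds. ∎

## B Proof of Theorem 5.1

Fix a threshold $T$. Since $f_x$ is increasing, $B_x=B(x,r_x)$. A point $x$ has cost at most $T$ exactly when the selected set meets $B_x$.

**Step 1: the cost.** If $r_x>\rho$, then $B_x\setminus\{x\}$ is nonempty. Rule (a) ensures that $L$ meets $B_x$, so $x$ has cost at most $T$. If $r_x\le\rho$, rule (b) ensures $d(x,L)\le c\rho$. Since $k\ge j+2$,

$$
W(L)\le\max\{T,\,kc\rho\}=\frac{ck}{j+2}\,T .
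$$

**Step 2: disjointness.** Call $x$ an *(a)-point* or a *(b)-point* if it causes an addition under the corresponding rule. Let $x$ be an (a)-point, and let $y$ be a later point of either kind. We claim that $B_x\cap B_y=\emptyset$.

When $y$ is visited, $B_y$ does not meet $L$. For a (b)-point this holds because $d(y,L)>c\rho\ge r_y$. Thus $B_y$ avoids $B_x\setminus\{x\}$. Suppose that $x\in B_y$. Then $d(x,y)\le r_y\le r_x$, so $y\in B_x\setminus\{x\}$. This contradicts $y\in B_y$ and proves the claim.

**Step 3: the size.** Suppose $T\ge\mathrm{OPT}_b$, and let $O$ be an optimal set. Then $O$ meets every $B_x$. Charge the points added on behalf of $x$ to one element of $O\cap B_x$.

For an (a)-point we have $\min\{k,|B_x|\}\le T/r_x<j+2\le k$. Hence $|B_x|\le j+1$, and at most $j$ points are added. All (a)-points precede all (b)-points. By Step 2, an element of $O$ charged by an (a)-point receives no other charge.

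The (b)-points that charge an element $o$ are within $\rho$ of $o$, and their pairwise distances exceed $c\rho$. By Lemma A.1 there are at most $j$ of them. Therefore $|L|\le j|O|\le jb$.

Finally, $\mathrm{OPT}_b$ is one of the at most $n^2$ thresholds. The algorithm therefore stops at some $T\le\mathrm{OPT}_b$, and Step 1 completes the proof. ∎

## C Proof of Theorem 6.4

A vertex set is *independent* if it contains no edge. We write $e(F)$ for the number of edges of a hypergraph $F$. We use the container theorem in the following form.

**Theorem C.1** (Saxton and Thomason, 2015, Corollary 3.6). *For each $q\ge2$ there is a constant $A\ge2$ with the following property. Let $F$ be a $q$-uniform hypergraph with $Z$ vertices and average degree $\bar d>0$, in which each pair of vertices lies in at most $K$ edges. Let $0<\eta,\sigma<1/A$ satisfy $\bar d\sigma^{q-1}\ge AK/\eta$. Then there is a family $\mathcal C$ of vertex sets such that*

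- *every independent set is contained in a member of $\mathcal C$;*
- *every member of $\mathcal C$ contains at most $\eta\,e(F)$ edges;*
- $\log|\mathcal C|\le AZ\sigma\log(1/\sigma)\log(1/\eta)$.

The original hypothesis is that the co-degree function is at most $\eta/(12\,q!)$. Here that function is at most $q2^{\binom q2}K/(\bar d\sigma^{q-1})$, so our hypothesis implies it for large $A$.

Let $V$ be the vertex set of $H$. Put $\theta=1-\tau(H)/\nu$, so that a largest independent set of $H$ has size $\theta\nu$. Put $\delta=\varepsilon/5$, and fix a constant $Q=2^w\ge q/\delta$. Let $R$ be the least power of 4 with $R\ge\nu^{7q}$. Define the even integer $m$ by $2^m=R^{2q-1}$, and put

$$
N=Q^m,\qquad K=(Q\nu)^q,\qquad p=R^{-2},\qquad \mu=pN\nu .
$$

Then $N$ is polynomial in $\nu$, and $\mu\ge\nu$.

**Step 1: a realizable system of lines.** Let $P=\mathbb F_2^{m\times w}$, so that $|P|=N$. A *line* is a set

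$$
\{M+sy^{\top}:y\in\mathbb F_2^w\},\qquad M\in P,\quad s\in\mathbb F_2^m\setminus\{0\}.
$$

Each line has $Q$ points, and each point lies on $\Delta=2^m-1$ lines. There are $\Lambda=N\Delta/Q$ lines. Two distinct points lie on at most one line, because their difference determines $s$.

For nonempty $X\subseteq P$, let $\kappa(X)$ be the dimension of the span of all columns of all differences $M-M'$ with $M,M'\in X$. Then $\kappa(X)=0$ exactly when $X$ is a single point. Also, $\kappa(X)\le1$ exactly when $X$ is contained in a line.

Define a real vector $\chi_X$ with coordinates indexed by $(\phi,\psi)\in\mathbb F_2^m\times\mathbb F_2^w$:

$$
\chi_X(\phi,\psi)=2^{-m/2}\,\mathbf 1\{\phi^\top M=\psi^\top\text{ for all }M\in X\}.
$$

The map $M\mapsto\phi^\top M$ is constant on $X$ for a fraction $2^{-\kappa(X)}$ of the vectors $\phi$. Consequently,

$$
\langle\chi_X,\chi_Y\rangle=2^{-\kappa(X\cup Y)} .
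$$

Set $a_M=\chi_{\{M\}}$ for each point $M$ and $x_\ell=2\chi_\ell$ for each line $\ell$. A pair of distinct points has $\kappa\ge1$, and a line has $\kappa=1$. A set that properly contains a line has $\kappa\ge2$. These values give all the conditions of Definition 6.3. So the vectors realize the hypergraph of all lines. They are rational and have polynomial dimension.

**Step 2: the construction.** Define a $q$-uniform hypergraph $F$ on $P\times V$. Its edges are the sets

$$
\{(M_1,v_1),\dots,(M_q,v_q)\}
$$

such that $M_1,\dots,M_q$ are distinct points of one line and $\{v_1,\dots,v_q\}$ is an edge of $H$. Each edge of $F$ determines its line. Each line carries at least one and at most $K$ edges.

Choose $S\subseteq P\times V$ by including each element independently with probability $p$. Call $(M,v)\in S$ *crowded* if one of the following holds:

- another element of $S$ has first coordinate $M$;
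- some line $\ell$ through $M$ satisfies $|S\cap(\ell\times V)|\ge q+1$.

Let $S'$ be the set of elements of $S$ that are not crowded. Let $H'$ be the subhypergraph of $F$ induced by $S'$.

Assign $a_M$ to each vertex $(M,v)$ of $H'$, and assign $x_\ell$ to each edge with line $\ell$. Distinct vertices of $H'$ have distinct first coordinates. If an edge $e$ of $H'$ has line $\ell$, then $S\cap(\ell\times V)=e$. So distinct edges have distinct lines, and a vertex $(M,v)$ belongs to $e$ exactly when $M\in\ell$. By Step 1, this is a realization of $H'$. The construction takes polynomial time.

**Step 3: sets with few edges are small.** Let $C\subseteq P\times V$ contain at most $\delta\Lambda$ edges of $F$. We claim that

$$
|C|\le(\theta+2\delta)N\nu. \tag{1}
$$

Consider a line $\ell$ that carries no edge inside $C$. Let $I$ be the set of $v\in V$ such that $(M,v)\in C$ for at least $q$ points $M\in\ell$. If $I$ contained an edge of $H$, we could choose distinct points of $\ell$ for its $q$ vertices, one after another. This would give an edge on $\ell$ inside $C$. Hence $I$ is independent, and

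$$
|C\cap(\ell\times V)|\le Q|I|+q\nu\le(\theta+\delta)Q\nu .
$$

There are at most $\delta\Lambda$ other lines, and each of them contributes at most $Q\nu$. Summing over all lines gives $\Delta|C|\le(\theta+2\delta)\Lambda Q\nu$. Since $\Lambda Q=N\Delta$, this is (1).

**Step 4: containers.** Each pair of vertices of $F$ lies in at most $K$ edges. Moreover, $\Lambda\le e(F)\le K\Lambda$, so

$$
\bar d\ge\frac{\Lambda}{N\nu}=\frac{\Delta}{Q\nu}\ge\frac\Delta K .
$$

Take $\eta=\delta/K$ and $\sigma=pR^{-1/(2q-2)}$. For large $\nu$,

$$
\bar d\sigma^{q-1}\ge\frac{R^{1/2}}{2K}\ge\frac{AK^2}{\delta}=\frac{AK}{\eta},
$$

because $R^{1/2}\ge\nu^{7q/2}$ and $K^3=O(\nu^{3q})$. Theorem C.1 therefore applies. Every container has at most $\eta\,e(F)\le\delta\Lambda$ edges, so it satisfies (1). Furthermore,

$$
\log|\mathcal C|=O\big(\mu R^{-1/(2q-2)}\log^2\nu\big)=o(\mu).
$$

**Step 5: the cover number.** For a fixed set $C\subseteq P\times V$, the variable $|S\cap C|$ is binomial with mean $p|C|\le\mu$. By the Chernoff bound, it deviates from its mean by more than $\delta\mu$ with probability at most $2e^{-\delta^2\mu/3}$.

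Let $U$ be a minimum vertex cover of $H$. Apply the bound to $P\times V$, to $P\times U$, and to every container. By a union bound, with probability $1-o(1)$,

$$
|S|\ge(1-\delta)\mu,\qquad |S\cap(P\times U)|\le(1-\theta+\delta)\mu,
$$

and every subset of $S$ that is independent in $F$ has size at most $(\theta+3\delta)\mu$.

Given that $(M,v)\in S$, the probability that it is crowded is at most

$$
\nu p+\Delta(Q\nu p)^q\le\frac{\nu}{R^2}+\frac KR=o(1).
$$

By Markov's inequality, $|S\setminus S'|\le\delta\mu$ with probability $1-o(1)$.

Suppose that all these events occur. The set $S'\cap(P\times U)$ covers $H'$, so $\tau(H')\le(1-\theta+\delta)\mu$. The complement in $S'$ of any cover of $H'$ is independent in $F$, so

$$
\tau(H')\ge(1-2\delta)\mu-(\theta+3\delta)\mu=(1-\theta-5\delta)\mu .
$$

Since $1-\theta=\tau(H)/\nu$ and $5\delta=\varepsilon$, the theorem follows. ∎

## D Proof of Theorem 6.2

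**Lemma D.1.** *Fix $q\ge2$, $k\ge q+1$ and $\zeta>0$. From a $q$-uniform hypergraph $H$ one can construct in polynomial time a tie-free metric instance such that, with $\lambda=2$,*

1. $\mathrm{OPT}_{\tau(H)+1}\le(q+1)(1+\zeta)$;
2. *every nonempty $L$ with $|L|<\tau(H)$ has $W(L)\ge k(\lambda-\zeta)$.*

*Given a rational realization of $H$, one can construct a tie-free Euclidean instance with the same properties for $\lambda=\sqrt2$.*

*Proof.* The instance has a *hub* $h$ and a point $y_v$ for each vertex $v$. For each edge $e$ it has a point $x_e$ and $k$ *satellites* $z_{e,1},\dots,z_{e,k}$. We arrange three properties.

- **(P1)** The hub is the unique nearest neighbor of each $y_v$, at distance less than $1+\zeta$.
- **(P2)** Seen from $x_e$, the $q$ points $y_v$ with $v\in e$ are strictly nearer than all other points, at distance less than $1+\zeta$. The satellites of $e$ come next. All remaining points are strictly farther than these satellites, at distance more than $\lambda-\zeta$.
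- **(P3)** If the hub is selected, every satellite has cost less than 3.

Let $0<\gamma\le1/(2k)$ be rational and sufficiently small in terms of $\zeta$.

**Step 1: general metrics.** Set

$$
d(h,y_v)=d(h,z_{e,i})=1,\qquad d(x_e,y_v)=1+\gamma\quad(v\in e),\qquad d(x_e,z_{e,i})=2-\gamma .
$$

Set all other distances between distinct points to 2. All these values lie in $[1,2]$, so they define a metric. Properties (P1) and (P2) are immediate. The hub is the unique nearest neighbor of each satellite, which gives (P3).

**Step 2: Euclidean space.** Take $a_v$ and $x_e$ from the realization. Add orthonormal vectors $g$ and $g_v$, one for each vertex, in new coordinates. Let $t=\gamma^2/4$, and choose distinct rationals $t_1,\dots,t_k\in[t,3t/2]$. Set

$$
h=\gamma g,\qquad y_v=a_v+\gamma g+\gamma g_v,\qquad z_{e,i}=t_ix_e .
$$

Definition 6.3 gives the following squared distances.

| Pair | Squared distance |
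|---|---|
| $y_v,\ h$ | $1+\gamma^2$ |
| $y_v,\ y_{v'}$ with $v'\ne v$ | at least $1+2\gamma^2$ |
| $y_v,\ z_{e,i}$ | at least $1+2\gamma^2-3t=1+\frac54\gamma^2$ |
| $x_e,\ y_v$ with $v\in e$ | $1+2\gamma^2$ |
| $x_e,\ z_{e,i}$ | $2(1-t_i)^2\in[\,2-6t,\ 2-4t+2t^2\,]$ |
| $x_e,\ z_{e',i}$ with $e'\ne e$ | at least $2-3t$ |
| $x_e$ and any remaining point | at least $2$ |
| $z_{e,i},\ h$ | $\gamma^2+2t_i^2\le4\gamma^2$ |

Since $1+2\gamma^2<2-6t$ and $2-4t+2t^2<2-3t$, properties (P1) and (P2) hold. If the hub is selected, a satellite has cost at most $2k\gamma\le1$, which gives (P3).

**Step 3: removing ties.** Number the points and take a small rational $\xi>0$. In the metric case, add $\xi(i+i')$ to the distance between distinct points $i$ and $i'$. In the Euclidean case, give point $i$ its own new coordinate, of value $\xi i$. This adds $\xi^2(i^2+i'^2)$ to the squared distance. For a sufficiently small $\xi$ of polynomial bit length, all strict comparisons persist and (P1)–(P3) still hold. The distances from any one point are now distinct, so the instance is tie-free.

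**Step 4: the two bounds.** Select the hub and the points $y_v$ of a minimum vertex cover. By (P1), each $y_v$ has cost at most $2(1+\zeta)$. By (P2), each $x_e$ has cost at most $(q+1)(1+\zeta)$. Together with (P3), this proves the first assertion.

Now let $|L|<\tau(H)$. Replace each selected $y_v$ by $v$. Replace each selected $x_e$ or $z_{e,i}$ by one vertex of $e$, and discard the hub. The resulting vertex set is too small to be a cover, so it misses some edge $e$. Then $L$ does not contain $x_e$, any satellite of $e$, or any $y_v$ with $v\in e$. By (P2), we have $d(x_e,L)>\lambda-\zeta$, and $B(x_e,d(x_e,L))$ contains all $k$ satellites of $e$. So $x_e$ has cost at least $k(\lambda-\zeta)$. ∎

*Proof of Theorem 6.2.* Let $q=j+1$. Let $\lambda=2$ for general metrics and $\lambda=\sqrt2$ for Euclidean space. Suppose there is a polynomial-time $(\alpha,\beta)$-approximation with $\alpha<\lambda k/(q+1)$ and $\beta<q$. Choose $\zeta,\varepsilon>0$ so small that

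$$
\alpha(q+1)(1+\zeta)<k(\lambda-\zeta),\qquad \beta(1/q+2\varepsilon)<1-2\varepsilon .
$$

Let $H$ be an instance from Fact 6.1. We may assume that $\nu$ is large and that $H$ has an edge. In the metric case, and in the Euclidean case with $q=2$, put $H'=H$ and $\mu=\nu$. Recall that every graph has a rational realization. In the remaining cases, obtain $H'$ and $\mu$ from Theorem 6.4. With probability $1-o(1)$, the two alternatives of Fact 6.1 become

$$
\tau(H')\le(1/q+2\varepsilon)\mu\qquad\text{and}\qquad\tau(H')\ge(1-2\varepsilon)\mu .
$$

Apply Lemma D.1 to $H'$, and run the assumed algorithm with $b=\lfloor(1/q+2\varepsilon)\mu\rfloor+1$.

In the first alternative $b\ge\tau(H')+1$, so the output satisfies

$$
W(L)\le\alpha(q+1)(1+\zeta)<k(\lambda-\zeta).
$$

In the second alternative $|L|\le\beta b<\tau(H')$, because $\mu\ge\nu$ is large. Hence $W(L)\ge k(\lambda-\zeta)$.

Evaluating $W(L)$ therefore solves the problem of Fact 6.1. This gives $\mathsf{NP}\subseteq\mathsf{BPP}$. When Theorem 6.4 is not used, the reduction is deterministic and gives $\mathsf P=\mathsf{NP}$.

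For $j=\beta=1$ we can avoid Fact 6.1. To decide whether a graph $G$ has a vertex cover of size at most $s$, let $H'$ consist of two disjoint copies of $G$, and take $b=2s+1$. If $\tau(G)\le s$, then $b\ge\tau(H')+1$. Otherwise $b<\tau(H')$. The same comparison applies. ∎

## E Proof of Theorem 6.5

Let $G\subset\mathbb Z^2$ be finite, with two points adjacent when their distance is 1. Deciding whether $G$ has a dominating set of size at most $s$ is NP-complete (Clark et al., 1990).

Given $\alpha<k/5$, fix a rational $0<t<1/(10k)$ with $5\alpha<k(1-t)$. Put $t_i=3^{i-2k}t$ for $1\le i\le2k$. For each $z\in G$ we create a *column*. It consists of a *base* $(z,0)$, a *cluster* of $2k$ points $(z,1+t_i)$, and a *cap* $(z,2)$. The budget is $b=|G|+s$.

Every point sees the cluster points of its own column at distinct distances. These are its nearest neighbors, except that a base first sees at most four other bases. Since $k\ge6$, the instance is tie-free.

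**Step 1: a dominating set of size at most $s$ exists.** Select its bases and the highest point of every cluster. Cluster points have cost at most $kt$, and caps have cost $2(1-t)$. Each base has a selected point within distance 1, and its ball of radius 1 contains at most five points. Hence $\mathrm{OPT}_b\le5$.

**Step 2: no such set exists.** Let $|L|\le b$. If some cluster has no selected point, then its points have weight $k$ and distance at least $1-t$ from $L$.

Otherwise, fix one selected point in each cluster. At most $s$ selected points remain, and their columns do not dominate $G$. So there is a $z\in G$ such that neither its column nor an adjacent column contains a remaining point. Let $(z,1+t_i)$ be the only selected point in the column of $z$.

All other selected points are at distance at least $\sqrt{1+(1-t)^2}>1+t$ from both the base and the cap of $z$. So $(z,1+t_i)$ is the nearest selected point of both, at distance at least $1-t$. If $i\ge k$, the base has weight $k$. If $i<k$, the cap has weight $k$.

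In every case $W(L)\ge k(1-t)>5\alpha$. An $(\alpha,1)$-approximation would therefore decide the domination problem. ∎
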